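\documentclass[11pt, reqno]{amsart}

\usepackage[a4paper,top=30mm,bottom=30mm,left=32mm,right=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[unicode=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\II}{\I\times\I}
\newcommand{\dd}{\overline\nabla}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Gcont}{\mathcal{G}}
\newcommand{\Gkin}{\mathcal{G}_{\mathrm{kin}}}
\newcommand{\Fmet}{\mathcal{F}_{\mathrm{met}}}
\newcommand{\ZN}{\mathcal{Z}^N}
\newcommand{\Norm}[1]{\|#1\|}

\title[A short proof of the dense graph limit]{A short proof of the dense graph limit \\ for biological transportation networks}
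\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Alves and Haskovec on the Mosco convergence of biological network energies on dense graphs with nonnegative, possibly degenerate, conductivities. The hypotheses and conclusions are unchanged. The $\Gamma$-$\liminf$ inequality comes from one affine lower bound for the total energy. The $\Gamma$-$\limsup$ inequality comes from one elementary estimate, valid on each finite graph, which we prove by truncating the test function. No pressures, compactness arguments or diagonal sequences are needed, and the recovery sequence is given by an explicit formula.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we simplify the proof of the dense graph limit obtained by Alves and Haskovec \cite[Theorem 3.1]{AHdual} for the network formation model of Hu and Cai \cite{HuCai}. The data of the model are an undirected graph on the vertices $1,\dots,N$ with adjacency matrix $W^N$, a symmetric nonnegative matrix $\mathrm{L}^N$ of edge lengths, and sources $S_i^N\in\R$ that sum to zero. To a symmetric matrix $B$ of nonnegative rescaled conductivities one associates the energy
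\begin{equation}\label{eq:FN}
   F^N[B]:=\frac{1}{2N^2}\sum_{i,j=1}^N W^N_{ij}
   \Big(B_{ij}(P_j-P_i)^2+\frac1\gamma B_{ij}^\gamma(\mathrm{L}^N_{ij})^{\gamma+1}\Big),
\end{equation}
where $\gamma\ge1$ and the pressures $P_i$ obey the Kirchhoff law
\begin{equation}\label{eq:K}
   \frac1{N^2}\sum_{j=1}^N W_{ij}^NB_{ij}(P_i-P_j)=S_i^N,\qquad i=1,\dots,N.
\end{equation}
The two terms in \eqref{eq:FN} are the kinetic and the metabolic energy. When \eqref{eq:K} has no solution, $F^N[B]$ is infinite.

The limit $N\to\infty$ along graphs converging to a graphon was identified in \cite{AHfirst} for conductivities bounded away from zero. In \cite{AHdual} the lower bound was removed by writing the kinetic energy as a supremum over test functions, and the energies were shown to converge in the sense of Mosco \cite{Mosco} on the nonnegative symmetric kernels in $L^\gamma$. This result is Theorem~\ref{thm:main} below.

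The harder half of the proof in \cite{AHdual} is the $\Gamma$-$\limsup$ inequality. There the kernel $b$ is first replaced by $b+r$ with $r>0$ fixed. The discrete pressures are constructed and bounded in $L^2$, and a weak limit is extracted. Lower semicontinuity of the varying quadratic forms is proved by truncating the kernels, and the limiting pressure is then approximated by bounded functions. Finally, $r$ is removed by a continuity lemma for the limiting energy and a diagonal argument.

We replace all of these steps by one inequality, Lemma~\ref{lem:comparison}, which compares the kinetic energy on a single graph directly with the limiting kinetic energy of the degenerate kernel $b$. Take any discrete test function and truncate it at height $M$. For the truncated function, changing the kernel costs at most $2M^2$ times the $L^1$ norm of the change. The part that was cut off is absorbed, pointwise, by the spectral gap of the added conductivity $r$, up to a tail of the source. Both errors are explicit, so we can write down a suitable $r=r_N$. For the $\Gamma$-$\liminf$ inequality we bound the metabolic cost below by a tangent line, which lets us treat both parts of the energy at once.

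Several ingredients are borrowed. The dual formulation, the shift $b+r$, and the treatment of the kinetic term in the $\Gamma$-$\liminf$ inequality are those of \cite{AHdual}. That truncation decreases the quadratic form is the Markov property of Dirichlet forms \cite{FOT}; truncations also appear at the end of the proof of \cite[Lemma 7.1]{AHdual}, applied to the limiting pressure. The tangent line argument is the classical proof of lower semicontinuity for convex integrands; see, e.g., \cite[Section 8.2]{Evans}. Our contribution is Lemma~\ref{lem:comparison} and the recovery sequence that it yields. No result of \cite{AHfirst,AHdual} is used in the proofs. Apart from basic integration theory we need only the uniform integrability of weakly convergent sequences in $L^1$, which is also used in \cite{AHdual}.

For graphs embedded in physical space the model has local continuum limits. These were derived for rectangular grids, formally in \cite{HKM1} and rigorously in \cite{HKM2}, and formally for triangulations in \cite{HMP}. More recently, Haskovec, Markowich and Zampini \cite{HMZ} used a dual formula for the local kinetic energy and proved Mosco convergence as a positive lower bound on the conductivity tends to zero.

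Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:main} states the theorem. Its two parts are proved in Sections~\ref{sec:liminf} and~\ref{sec:limsup}. A standard lemma on limits of products is proved in the Appendix.

\section{Notation}\label{sec:notation}

We mostly keep the notation of \cite{AHdual}. The interval $\I:=[0,1]$ is divided into the cells $\I_i^N:=[\frac{i-1}N,\frac iN]$, $i=1,\dots,N$. Unless a domain is indicated, $\int$ and $\iint$ are Lebesgue integrals over $\I$ and $\II$. We write $\Norm{\cdot}_q$ for the $L^q$ norm, $s_+:=\max\{s,0\}$, and
\[
   \dd\varphi(x,y):=\varphi(y)-\varphi(x).
\]
The space $L^q_0(\I)$ consists of the functions in $L^q(\I)$ with zero mean, and $L^\infty_{0,N}(\I)$ of the zero-mean functions that are constant on each cell. The symmetric nonnegative functions in $L^q(\II)$ form the cone $L^q_+(\II)$.

Let $w^N$ and $\ell^N$ be the step functions with the values $W^N_{ij}$ and $\mathrm{L}^N_{ij}$ on $\I_i^N\times\I_j^N$. The operator $\ZN$ replaces a function on $\I$, or on $\II$, by its averages over the cells $\I_i^N$, or $\I_i^N\times\I_j^N$. It preserves the mean, does not increase the $L^\infty$ norm, and satisfies $\ZN[u]\to u$ in $L^q$ whenever $u\in L^q$ and $1\le q<\infty$.

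We say that $a^N\to a$ \emph{boundedly} if $\sup_N\Norm{a^N}_\infty<\infty$ and $\Norm{a^N-a}_1\to0$. This convergence is preserved by sums, by products, and by raising nonnegative functions to a power $q\ge1$, because these operations are Lipschitz on bounded sets.

\section{Assumptions and main result}\label{sec:main}

The assumptions are those of \cite{AHdual}. The sources are $S_i^N=\int_{\I_i^N}\sigma$ for a fixed $\sigma\in L^2_0(\I)$. The graphs have a uniform spectral gap: for some $\lambda>0$, every $N$, and every $z\in\R^N$ with zero sum,
\[
   \sum_{i,j=1}^N W_{ij}^N(z_i-z_j)^2\ge\lambda N\sum_{i=1}^Nz_i^2 .
\]
After division by $N^2$ this reads
\begin{equation}\label{ass:gap}
   \iint w^N(\dd\varphi)^2\ge\lambda\int\varphi^2
   \qquad\text{for all }\varphi\in L^\infty_{0,N}(\I).
\end{equation}
Finally, there are $w,\ell\in L^\infty(\II)$ such that
\begin{equation}\label{ass:conv}
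   \Norm{w^N-w}_1\to0,\qquad \Norm{\ell^N-\ell}_1\to0,\qquad \Norm{\ell^N}_\infty\le1 .
\end{equation}
Since $0\le w^N\le1$, both sequences converge boundedly, and therefore
\begin{equation}\label{eq:m}
   m^N:=\frac{1}{2\gamma}(\ell^N)^{\gamma+1}w^N\;\to\; m:=\frac1{2\gamma}\ell^{\gamma+1}w
   \qquad\text{boundedly.}
\end{equation}

For $a\in L^1_+(\II)$ and $\varphi\in L^\infty(\I)$ put
\[
   \J[a,\varphi]:=2\int\sigma\varphi-\frac12\iint a\,(\dd\varphi)^2 .
\]
The semidiscrete and the limiting energies of $b\in L^1_+(\II)$ are
\[
   \Gcont^N[b]:=\Gkin^N[b]+\Fmet^N[b],\qquad \Gcont[b]:=\Gkin[b]+\Fmet[b],
\]
where
\begin{align*}
   \Gkin^N[b]&:=\sup_{\varphi\in L^\infty_{0,N}(\I)}\J[bw^N,\varphi], &
   \Fmet^N[b]&:=\iint b^\gamma m^N,\\
   \Gkin[b]&:=\sup_{\varphi\in L^\infty_{0}(\I)}\J[bw,\varphi], &
   \Fmet[b]&:=\iint b^\gamma m .
\end{align*}
All four terms take values in $[0,\infty]$. If $b$ is the step function of a matrix $B$, then $\Gcont^N[b]=F^N[B]$ by \cite[Section 5]{AHdual}; this explains the definitions but is not needed below. Since $\int\sigma=0$, adding a constant to the test function leaves $\J$ unchanged. Hence
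\begin{equation}\label{eq:anytest}
   \J[bw,\psi]\le\Gkin[b]\qquad\text{for all }\psi\in L^\infty(\I).
\end{equation}

\begin{theorem}[Alves and Haskovec \cite{AHdual}]\label{thm:main}
Suppose that $\gamma\ge1$, that $\sigma\in L^2_0(\I)$, and that \eqref{ass:gap} and \eqref{ass:conv} hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $b^N,b\in L^1_+(\II)$ and $b^N\rightharpoonup b$ weakly in $L^1(\II)$, then
\[
   \Gcont[b]\le\liminf_{N\to\infty}\Gcont^N[b^N].
\]
\item Each $b\in L^\gamma_+(\II)$ is the strong $L^\gamma$ limit of kernels $b^N\in L^\gamma_+(\II)$ with
\[
   \limsup_{N\to\infty}\Gcont^N[b^N]\le\Gcont[b].
\]
\end{enumerate}
In particular, $\Gcont^N$ converges to $\Gcont$ in the sense of Mosco in $L^\gamma(\II)$.
\end{theorem}

The last assertion follows from (i) and (ii), because a sequence that converges weakly in $L^\gamma(\II)$ also does so in $L^1(\II)$.

\section{Proof of the \texorpdfstring{$\Gamma$}{Gamma}-liminf inequality}\label{sec:liminf}

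We bound $\Gcont^N[b^N]$ below by an expression that is affine in $b^N$.

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(i)}]
Fix $\varphi\in L^\infty_0(\I)$ and $k\in\N$. Put $\varphi^N:=\ZN[\varphi]\in L^\infty_{0,N}(\I)$, $t:=\min\{b,k\}$, and
\[
   T[u]:=t^\gamma+\gamma t^{\gamma-1}(u-t),
\]
which is understood as $T[u]=u$ if $\gamma=1$. By convexity $(b^N)^\gamma\ge T[b^N]$, so
\[
   \Gcont^N[b^N]\ge 2\int\sigma\varphi^N-\frac12\iint b^Nw^N(\dd\varphi^N)^2+\iint T[b^N]\,m^N .
\]
We have $\varphi^N\to\varphi$ in $L^2(\I)$, while $w^N(\dd\varphi^N)^2\to w(\dd\varphi)^2$ and $m^N\to m$ boundedly. Also $T[b^N]\rightharpoonup T[b]$ weakly in $L^1(\II)$, since $t$ is bounded. Lemma~\ref{lem:product} and the inequality $T[b]\ge t^\gamma$ now give
\[
   \liminf_{N\to\infty}\Gcont^N[b^N]\ge\J[bw,\varphi]+\iint\min\{b,k\}^\gamma\,m .
\]
Let $k\to\infty$, using monotone convergence, and take the supremum over $\varphi$.
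\end{proof}

\section{Proof of the \texorpdfstring{$\Gamma$}{Gamma}-limsup inequality}\label{sec:limsup}

We measure the tail of the source by
\[
   \tau(K):=\Big(\int_{\{|\sigma|>K\}}\sigma^2\Big)^{1/2}.
\]
Since $\sigma\in L^2(\I)$, we have $\tau(K)\to0$ as $K\to\infty$.

\begin{lemma}\label{lem:comparison}
For all $b,c\in L^1_+(\II)$, $N\in\N$ and $r,M>0$,
\[
   \Gkin^N[c+r]\le\Gkin[b]+2M^2\Norm{cw^N-bw}_1+\frac{2}{\lambda r}\,\tau(\lambda rM)^2 .
\]
\end{lemma}

\begin{proof}
Write $\delta:=\Norm{cw^N-bw}_1$ and $\rho:=\lambda r$. Given $\varphi\in L^\infty_{0,N}(\I)$, let
\[
   \psi:=\max\{-M,\min\{\varphi,M\}\}.
\]
Using first $|\dd\psi|\le|\dd\varphi|$ and \eqref{ass:gap}, and then $|\dd\psi|\le2M$, we get
\begin{align*}
   \iint(c+r)w^N(\dd\varphi)^2
   &\ge\iint cw^N(\dd\psi)^2+\rho\int\varphi^2\\
   &\ge\iint bw(\dd\psi)^2-4M^2\delta+\rho\int\varphi^2 .
\end{align*}
As $|\varphi-\psi|=(|\varphi|-M)_+$, it follows that
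\[
   \J[(c+r)w^N,\varphi]\le\J[bw,\psi]+2M^2\delta
   +\int\Big(2|\sigma|(|\varphi|-M)_+-\frac\rho2\varphi^2\Big).
\]
The last integrand is nonpositive where $|\varphi|\le M$. Elsewhere it is at most $\frac2\rho|\sigma|(|\sigma|-\rho M)$, by Young's inequality $2|\sigma||\varphi|\le\frac\rho2\varphi^2+\frac2\rho\sigma^2$. Its integral is therefore at most $\frac2\rho\tau(\rho M)^2$. Now apply \eqref{eq:anytest} and take the supremum over $\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}{\rm(ii)}]
Take any $c^N\in L^\gamma_+(\II)$ with $c^N\to b$ in $L^\gamma(\II)$, for instance $c^N:=b$. Define
\[
   \eps_N:=\Big(\Norm{c^Nw^N-bw}_1+\frac1N\Big)^{1/5},\qquad
   r_N:=\frac{\eps_N+\tau(1/\eps_N)}{\lambda},\qquad
   b^N:=c^N+r_N .
\]
By Lemma~\ref{lem:product} with $f^N=b$,
\[
   \Norm{c^Nw^N-bw}_1\le\Norm{c^N-b}_1+\iint b\,|w^N-w|\to0 .
\]
Hence $\eps_N\to0$, $r_N\to0$, and $b^N\to b$ in $L^\gamma(\II)$.

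Apply Lemma~\ref{lem:comparison} with $c=c^N$, $r=r_N$ and $M=1/(\lambda r_N\eps_N)$. Since $M\le\eps_N^{-2}$ and $\tau(\lambda r_NM)=\tau(1/\eps_N)\le\lambda r_N$, we obtain
\begin{equation}\label{eq:rate}
   \Gkin^N[b^N]\le\Gkin[b]+2\eps_N+2\tau(1/\eps_N)=\Gkin[b]+2\lambda r_N .
\end{equation}
For the metabolic term, the mean value theorem and H\"older's inequality give
\[
   \Norm{(b^N)^\gamma-b^\gamma}_1\le\gamma\Norm{b^N+b}_\gamma^{\gamma-1}\Norm{b^N-b}_\gamma\to0 .
\]
Thus $\Fmet^N[b^N]\to\Fmet[b]$ by \eqref{eq:m} and Lemma~\ref{lem:product}. Together with \eqref{eq:rate}, this proves (ii).
\end{proof}

The proof of the theorem is complete. We add two comments on the recovery sequence.

\begin{remark}
We have shown that \emph{every} sequence in $L^\gamma_+(\II)$ converging strongly to $b$ becomes a recovery sequence after adding explicit constants $r_N\to0$. The choice $c^N:=\ZN[b]$ gives step functions, that is, conductivities on the original graphs, as in \cite{AHdual}.
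\end{remark}

\begin{remark}
The shift $r_N$ cannot be omitted. Take complete graphs with $\ell^N\equiv1$, and delete the edge $\{1,2\}$ when $N\ge3$. Then \eqref{ass:conv} holds with $w\equiv\ell\equiv1$. Also \eqref{ass:gap} holds with $\lambda=2/3$, because $2N|z|^2-2(z_1-z_2)^2\ge(2N-4)|z|^2$. Let $b$ be the indicator function of $\{x/2<y<2x\}$, and let
\[
   \sigma(x):=\int b(x,y)(x-y)\,\mathrm{d}y .
\]
By the symmetry of $b$, the function $\sigma$ has zero mean and
\[
   \J[b,\varphi]=\iint b\,\Big((y-x)\dd\varphi-\frac12(\dd\varphi)^2\Big)\le\frac12
   \qquad\text{for all }\varphi\in L^\infty(\I),
\]
so $\Gcont[b]<\infty$. However, for $N\ge3$ both $bw^N$ and $\ZN[b]w^N$ vanish on $\I_1^N\times(\I\setminus\I_1^N)$, while $\sigma(x)=-3x^2/8$ on $\I_1^N$. Testing with large multiples of $\frac1N-\mathbf{1}_{\I_1^N}$ gives $\Gkin^N[b]=\Gkin^N[\ZN[b]]=\infty$.
\end{remark}

\appendix
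\section{An auxiliary convergence result}

The following fact is standard, and it also appears as \cite[Lemma A.2]{AHdual}.

\begin{lemma}\label{lem:product}
If $f^N\rightharpoonup f$ weakly in $L^1(\II)$ and $a^N\to a$ boundedly, then
\[
   \iint f^Na^N\to\iint fa .
\]
\end{lemma}

\begin{proof}
Since $a$ is bounded, $\iint f^Na\to\iint fa$. With $C:=\sup_N\Norm{a^N-a}_\infty$ we have, for every $K>0$,
\[
   \Big|\iint f^N(a^N-a)\Big|\le K\Norm{a^N-a}_1+C\sup_{n\in\N}\iint_{\{|f^n|>K\}}|f^n| .
\]
By the Dunford--Pettis theorem \cite[Theorem 4.30]{Brezis}, a weakly convergent sequence in $L^1(\II)$ is uniformly integrable; that is, the last supremum tends to zero as $K\to\infty$. Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

\end{document}
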